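# Cold Start in Networked Bandits with a Shared Context: Regret Bounds from Vertex Expansion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the networked bandits of Fang and Tao, selecting one of $K$ users collects and reveals the payoffs of a neighborhood of at most $m$ users, each with its own $d$-dimensional linear model. Observing all $D=Kd$ parameters takes at least $D/m$ rounds, and until then the standard worst-case regret bounds are trivial. We show that learning can begin up to $m$ times earlier, and we prove matching lower bounds.

We assume bounded payoffs, one context per round shared by all users, and $K\ge 4m\ge 64$. The networks are copies of a graph $H$, networks and contexts are fixed in advance, and regret is measured against the best arm of each round. When the payoffs within a round may be dependent, we determine the minimax regret up to logarithmic factors, at every horizon $T$, for every $H$ that has two "rival hubs". The rate is governed by a weighted vertex expansion of $H$. When the payoffs are independent, we determine it for all regular graphs of girth at least five and their blow-ups. For girth five it passes through four phases: $mT$, $(mD)^{1/3}T^{2/3}$, $D^{2/3}T^{1/3}$ and $\sqrt{DT}$. No graph with rival hubs does better.

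**General Terms:** Algorithms, Theory

**Keywords:** Networked bandits; minimax regret; lower bounds; vertex expansion

## 1. INTRODUCTION

A bandit algorithm learns about its arms by selecting them, and it pays for each poor selection. In the networked bandits of Fang and Tao [11], the arms are the users of a social network. A message posted to one user also reaches that user's neighbors, and the forecaster collects and observes all of their payoffs. With $K$ users and $d$-dimensional contexts there are $D=Kd$ unknown parameters. Fang and Tao prove that their algorithm, NetBandits, has regret $\tilde O(D\sqrt T)$ after $T$ rounds. They close by suggesting that particular network structures may allow better methods.

On a large network, short horizons matter most. The simulations in [11] stop at $T=D$, and the experiment on Delicious stops before $T=D/2$. If neighborhoods have at most $m$ members, the forecaster can make at most

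$$U=\min\{mT,\,D\}$$

linearly independent measurements of the parameters. Standard semi-bandit techniques give regret $\tilde O(U+\sqrt{TU})$ for independent payoffs and $\tilde O(\sqrt{mTU})$ for dependent payoffs. For $T\le D/m$, neither improves on the trivial bound $2mT$.

However, the forecaster needs only sums over neighborhoods, and a sum can be estimated from a sample of its terms. In a network without short cycles, one selection reveals a member of about $m^2$ different neighborhoods. Random selections therefore survey all arms at once, long before most users have been seen. In a union of cliques they do not. We ask how much this effect is worth when the context is the message itself and is therefore common to all users.

We make three contributions. The lower bounds assume that the network has two rival hubs (Definition 2).

First, we define the *survey numbers* $\kappa_b$ of a graph, which measure the vertex expansion of small sets after $b$ vertices are set aside. For dependent payoffs, the minimax regret is, up to logarithmic factors,

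$$\min\Big\{mT,\ \min_{0\le b\le K}\big[\sqrt{mbdT}+m(\kappa_bd)^{1/3}T^{2/3}\big]\Big\}.\tag{1}$$

The same numbers determine how long the regret stays linear, with or without noise (Theorems 1, 2 and 4).

Second, for independent payoffs we prove a lower bound with four phases. It is attained on every regular graph of girth at least five (Theorem 3 and Corollary 1). Table 1 compares these graphs with disjoint cliques, on which the standard rates are optimal.

Third, we examine the assumptions. For girth five and dependent payoffs, the lower bound holds even on a static network, provided $m$ is at least a large multiple of $\log K$. If users may have unrelated contexts, the improvement disappears (Theorems 5 and 6).

| Horizon | Independent, cliques | Independent, girth 5 | Dependent, cliques | Dependent, girth 5 |
|---|---|---|---|---|
| $T\le D/m^2$ | $mT$ | $mT$ | $mT$ | $mT$ |
| $D/m^2\le T\le D/m$ | $mT$ | $(mD)^{1/3}T^{2/3}$ | $mT$ | $(mD)^{1/3}T^{2/3}$ |
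| $D/m\le T\le D$ | $D$ | $D^{2/3}T^{1/3}$ | $\sqrt{mDT}$ | $(mD)^{1/3}T^{2/3}$ |
| $D\le T\le mD$ | $\sqrt{DT}$ | $\sqrt{DT}$ | $\sqrt{mDT}$ | $(mD)^{1/3}T^{2/3}$ |
| $T\ge mD$ | $\sqrt{DT}$ | $\sqrt{DT}$ | $\sqrt{mDT}$ | $\sqrt{mDT}$ |

Table 1: Minimax regret in the model of Section 3, up to logarithmic factors.

## 2. RELATED WORK

Networked bandits are combinatorial semi-bandits whose actions are neighborhoods. Without contexts, the worst-case rate for semi-bandits is $\sqrt{mKT}$ [4, 16]. Combes et al. [9], Degenne and Perchet [10] and Zhou et al. [18] obtained better bounds from independence or from the covariance. In particular, [18] gives $\tilde O(\sqrt{KT})$ for uncorrelated payoffs and large $T$, after an initial phase that observes every item. Takemura et al. [17] treated linear contextual semi-bandits. For general bounded payoffs, none of these bounds improves on $O(mT)$ before every user can be observed.

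For linear bandits with finitely many arms, Auer [5] and Chu et al. [8] divide the rounds into levels so that the samples within a level are independent. We use this device, together with the determinant potential of Abbasi-Yadkori et al. [1]. These tools alone give the two standard rates quoted above, which we do not claim as new. The levels require an oblivious environment. Jin [14] showed that adaptively chosen action sets can increase the minimax regret of linear bandits polynomially.

The closest work concerns large graphs and short horizons. Kocák and Carpentier [15] characterized the regret of feedback graphs at every horizon through domination numbers. Their formula, like (1), balances a $\sqrt T$ term against a $T^{2/3}$ term. In their model one action reveals the whole payoff of another, which never happens in our girth-five networks. Carpentier and Valko [7] used random selections to find influential nodes of an unknown graph before trying every node. Hao et al. [12] found a data-poor $T^{2/3}$ phase in sparse linear bandits.

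Like these works and [2], our lower bounds weigh information against its cost. Our estimator combines Horvitz–Thompson weighting [13] with truncation [6], and our packing argument uses multiplicative weights [3]. What is new here is the role of partial overlaps between actions, its description by vertex expansion, and the resulting rates.

## 3. NETWORKED BANDITS

Let $H$ be an undirected graph on a set $\mathcal V$ of $K$ vertices. The neighborhood $N(v)$ includes $v$, and $N(S)=\bigcup_{v\in S}N(v)$. Put $m=\max_v|N(v)|$. Throughout, $m\ge16$ and $K\ge4m$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

At round $t$, a bijection places the $K$ users on the vertices of $H$. This gives a network $G_t$ with neighborhoods $N_t(a)$. The forecaster sees the placement and a context $x_t\in\mathbb R^d$ with $\|x_t\|\le1$. It selects a user $a_t$, and it collects and observes $y_{a,t}$ for every $a\in N_t(a_t)$. The payoffs satisfy

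$$y_{a,t}\in[-1,1],\qquad \mathbb E\,y_{a,t}=x_t^\top w_a,\qquad \|w_a\|\le\sqrt d,$$

where the vectors $w_a$ are unknown. Placements, contexts and payoff laws are fixed before play. The vectors $y_t=(y_{a,t})_a$ are independent across rounds. The forecaster knows $H$, $d$ and $T$.

With $g_t(v)=\sum_{a\in N_t(v)}x_t^\top w_a$, the regret is

$$\mathbb E\sum_{t=1}^T\Big[\max_vg_t(v)-g_t(a_t)\Big].$$

This is the usual contextual benchmark. The definition displayed in [11] uses one fixed arm, although the analysis there proceeds round by round. Our upper bounds apply to both benchmarks, and our lower bounds concern the one above.

We write $\mathcal R^{\rm dep}$ for the minimax regret when the coordinates of $y_t$ may have any joint law, and $\mathcal R^{\rm ind}$ when they are independent. Thus $\mathcal R^{\rm ind}\le\mathcal R^{\rm dep}\le2mT$.

**DEFINITION 1.** A *survey* for $B\subseteq\mathcal V$ is a vector $z\in\mathbb R_{\ge0}^{\mathcal V}$ such that

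$$\sum_{u\in N(S)}z_u\ge\frac{|S|}{m}\qquad\text{for all }S\subseteq\mathcal V\setminus B\text{ with }|S|\le m.\tag{2}$$

The *survey number* $\kappa_b$ is the least total weight $\sum_uz_u$ of a survey for a set $B$ with $|B|\le b$.

The sequence $\kappa_b$ is nonincreasing, $\kappa_K=0$, and $\kappa_b\ge1$ for $b\le K-m$. Summing (2) over singletons gives $\kappa_b\ge(K-b)/m^2$. The set $B$ allows us to set aside the poorly expanding parts of the network.

**DEFINITION 2.** Vertices $v_0,v_1$ are *rival hubs* if both of the following hold:

- $|N(v_0)\setminus N(v_1)|\ge3m/4$ and $|N(v_1)\setminus N(v_0)|\ge3m/4$;
- every neighborhood other than $N(v_0)$ and $N(v_1)$ contains at most $m/4$ vertices of $Z=N(v_0)\cup N(v_1)$.

A regular graph has rival hubs whenever distinct neighborhoods share at most $m/8$ vertices. Any graph acquires them when two isolated $m$-cliques are added.

## 4. ALGORITHM

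Fix $B$ with $|B|\le b$ and a survey $z$ for $B$ of total weight $\kappa>0$. The next lemma turns one random selection into an estimate for any small set of vertices.

**LEMMA 1.** *Draw a vertex $u$ with probability $z_u/\kappa$. For every $S\subseteq\mathcal V\setminus B$ with $|S|\le m$, there are weights $\omega(u,a)\ge0$, vanishing unless $a\in S\cap N(u)$, such that $\mathbb E\,\omega(u,a)=1$ for all $a\in S$ and*

$$\mathbb E\Big(\sum_{a\in S}\omega(u,a)|\alpha_a|\Big)^2\le m\kappa\sum_{a\in S}\alpha_a^2\qquad\text{for all }\alpha\in\mathbb R^S.$$

PROOF. Give each $a\in S$ demand $1/m$ and each $u$ supply $z_u$, and let $u$ serve the members of $N(u)$. Condition (2), applied to the subsets of $S$, is Hall's condition. Hence there is a flow $f$ with $\sum_uf(u,a)=1/m$ and $\sum_af(u,a)\le z_u$.

For $z_u>0$, put $\omega(u,a)=m\kappa f(u,a)/z_u$. Then $\mathbb E\,\omega(u,a)=1$ and $\sum_a\omega(u,a)\le m\kappa$. By Cauchy–Schwarz, the square in the statement is at most $m\kappa\sum_a\omega(u,a)\alpha_a^2$. Take expectations. □

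The algorithm has two parameters $\tau,\theta\in(0,1]$. Let $\rho=m$ for dependent payoffs and $\rho=1$ for independent payoffs. Set

$$\lambda=\frac1{dm},\qquad L=\lceil\log_2(2mT)\rceil,\qquad\Lambda=\log(8mKLT^2),\qquad\beta=\rho+\tau m\kappa.$$

Let $B_s$ be the set of users placed on $B$ at round $s$. Each of the $L$ levels keeps a set $\Psi$ of survey rounds and a set $\Phi$ of ordinary rounds, both initially empty. Within one level, define

$$W=\lambda I+\tau\sum_{s\in\Psi}x_sx_s^\top,\qquad V_a=\lambda I+\tau\sum_{s\in\Psi:\,a\notin B_s}x_sx_s^\top+\sum_{s\in\Phi:\,a\in N_s(a_s)}x_sx_s^\top.$$

A survey round thus counts as a fraction $\tau$ of an observation for every user outside $B_s$, whether or not that user was seen.

At round $t$, put $q_a=x_t^\top V_a^{-1}x_t$ and $\alpha_{a,s}=x_t^\top V_a^{-1}x_s$. Call $a$ *cold* if $q_a>3$. For an arm $v$, let $S$ be the set of members of $N_t(v)$ that are not cold, and let $h=\sum_{a\in S}q_a$.

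For $s\in\Psi$, let $u_s$ be the vertex selected. Let $\omega_s$ be the weights of Lemma 1 for the vertices occupied by $S\setminus B_s$ at round $s$, chosen by a fixed rule and indexed by users. Define

$$X_s=\tau\sum_{a\in S\setminus B_s}\omega_s(u_s,a)\,\alpha_{a,s}\,y_{a,s}.$$

Only observed payoffs have nonzero weight. Let $\bar X_s$ be $X_s$ clipped to $[-A,A]$, where $A=\sqrt{\tau m\kappa h/\Lambda}$. The estimate of $g_t(v)$ and its penalty are

$$\nu(v)=\sum_{s\in\Psi}\bar X_s+\sum_{s\in\Phi}\ \sum_{a\in S\cap N_s(a_s)}\alpha_{a,s}y_{a,s},\qquad \xi(v)=4\sqrt{\Lambda\beta h}+|N_t(v)\setminus S|.\tag{3}$$

**Algorithm 1** NetSurvey, round $t$

1. If $x_t^\top W^{-1}x_t>\theta$ at some level, take the first such level. Draw $u_t$ from $z/\kappa$, select the user placed there, add $t$ to that level's $\Psi$, and end the round.
2. Let $\mathcal A$ be the set of all arms. For $\ell=1,\dots,L$, compute (3) at level $\ell$ and put $\gamma_\ell=m2^{-\ell}$.
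   - (a) If some $v\in\mathcal A$ has $\xi(v)>\gamma_\ell$, select the first such arm, add $t$ to this level's $\Phi$, and end the round.
   - (b) Otherwise delete from $\mathcal A$ every $v$ with $\nu(v)<\max_{\mathcal A}\nu-2\gamma_\ell$.
3. Select any arm of $\mathcal A$ and store nothing.

The *plain version* omits step 1 and has $B=\mathcal V$, $b=K$ and $\tau=\theta=\kappa=0$. The next two lemmas also cover this version.

**LEMMA 2.** *With probability at least $1-1/(2mT)$, we have $|\nu(v)-g_t(v)|\le\xi(v)$ for all rounds, levels and arms.*

PROOF. Draw all the vertices $u_s$ in advance, so that the pairs $(u_s,y_s)$ are independent across rounds. The sets $\Psi$ depend only on the contexts.

Fix $t$, $\ell$ and $v$. Run the algorithm up to round $t$, stopping each round no later than step 2(a) of level $\ell$. This run needs $(u_s,y_s)$ only for rounds stored below level $\ell$, and it decides whether to read a pair before looking at it. It determines the set $\Phi$ of level $\ell$ and the arms selected in those rounds, because penalties involve neither payoffs nor survey vertices.

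Condition on everything this run reads. At level $\ell$, the matrices $V_a$, the set $S$, the coefficients and the weight functions are then fixed. The pairs $(u_s,y_s)$ for $s\in\Psi\cup\Phi$ remain independent, with their original laws.

Cold users contribute at most $|N_t(v)\setminus S|$ to $|g_t(v)|$, which settles the case $h=0$. Suppose $h>0$. Without clipping, the mean of $\nu(v)$ would be

$$\sum_{a\in S}x_t^\top V_a^{-1}(V_a-\lambda I)w_a.$$

This differs from $\sum_{a\in S}x_t^\top w_a$ by at most $\sum_{a\in S}\sqrt{\lambda dq_a}\le\sqrt h$. We also have

$$\tau\sum_{s\in\Psi:\,a\notin B_s}\alpha_{a,s}^2+\sum_{s\in\Phi:\,a\in N_s(a_s)}\alpha_{a,s}^2\le q_a.\tag{4}$$

Consider the survey sum, if it is present. Lemma 1 and (4) give $\sum_s\mathbb EX_s^2\le\tau m\kappa h=\Lambda A^2$. Clipping therefore changes its mean by at most $\sum_s\mathbb EX_s^2/A\le\Lambda A$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

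$$\mathbb E\exp\Big(\pm\sum_s(\bar X_s-\mathbb E\bar X_s)/A\Big)\le e^\Lambda.$$

Except with probability $2e^{-\Lambda}$, the total error of the survey sum is thus at most $3\Lambda A=3\sqrt{\Lambda\tau m\kappa h}$.

For the second sum in (3) we use Hoeffding's inequality. With independent payoffs, apply it to the individual terms. With dependent payoffs, apply it to the rounds, noting that the contribution of round $s$ has square at most $m\sum_{a\in S\cap N_s(a_s)}\alpha_{a,s}^2$. In both cases (4) bounds the deviation by $\sqrt{2\Lambda\rho h}$, except with probability $2e^{-\Lambda}$.

Finally, $3\sqrt{\tau m\kappa}+\sqrt{2\rho}+1\le4\sqrt\beta$. A union bound over the $KLT$ triples completes the proof. □

## 5. REGRET ANALYSIS

### 5.1 Upper bound

The users placed on $B$ can change at every round. The next lemma shows that they nevertheless cost only as much as $b$ fixed users.

**LEMMA 3.** *Let $\Gamma=\log(1+mT)$ and fix a level. For $t\in\Phi$, let $h_t$ and $n_t$ be the value of $h$ and the number of cold users for the selected arm. Then*

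$$\sum_{t\in\Phi}h_t\le3\Gamma\min\{U,\ \theta mT+bd\},\qquad\sum_{t\in\Phi}n_t\le2\Gamma\min\{mT,\ bd\}.$$

*If step 1 is used, then also $|\Psi|\le2d\Gamma/(\tau\theta)$.*

PROOF. By the trace bound on determinants, each of $\log\det W$ and $\log\det V_a$ grows by at most $d\Gamma$ in total. A survey round raises $\log\det W$ by at least $\log(1+\tau\theta)\ge\tau\theta/2$, which bounds $|\Psi|$.

Let $\sum'$ range over the pairs $t\in\Phi$, $a\in N_t(a_t)$, and let $q_{a,t}$ be the value of $q_a$ at round $t$. We claim that

$$\sum\nolimits'\log(1+q_{a,t})\le D\Gamma,\qquad\sum\nolimits'\big[\log(1+q_{a,t})-\log(1+\theta)\big]_+\le bd\Gamma.\tag{5}$$

The first inequality holds because each term is an increment of $\log\det V_a$. In the plain version the two inequalities coincide. Otherwise, put

$$V_a'=W+\sum_{s\in\Phi:\,a\in N_s(a_s)}x_sx_s^\top,\qquad P_a=\log\det V_a'-\log\det V_a.$$

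Then $V_a'\succeq V_a$ and $V_a'\succeq W$. The potential $P_a$ starts at zero and is never negative. It changes in three ways.

- In a survey round with $a\notin B_s$, both matrices gain $\tau x_sx_s^\top$. Since $V_a'\succeq V_a$, the potential does not increase.
- In a survey round with $a\in B_s$, it increases by at most the increase of $\log\det W$.
- In a round $t\in\Phi$ with $a\in N_t(a_t)$, it decreases by $\log(1+q_{a,t})-\log(1+q')$, where $q'=x_t^\top(V_a')^{-1}x_t\le\min\{q_{a,t},\theta\}$.

Summed over all users, the increases total at most $bd\Gamma$. So do the decreases, which proves (5).

For $q\le3$ we have $q\le3\log(1+q)$. For $q>3$, the bracket in (5) exceeds $\log2$. The lemma follows, since there are at most $mT$ pairs. □

**THEOREM 1.** *For every $H$, every $T\ge1$ and every $0\le b\le K$,*

$$\mathcal R^{\rm dep}\lesssim\log^2(KT)\Big[\sqrt{mbdT}+m(\kappa_bd)^{1/3}T^{2/3}\Big],$$

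$$\mathcal R^{\rm ind}\lesssim\log^2(KT)\Big[\min\big\{U,\ bd+(m^2\kappa_bd\,TU)^{1/3}\big\}+\sqrt{TU}\Big].$$

PROOF. The failure event of Lemma 2 contributes at most 1. Outside it, a best arm is never deleted, and every arm that reaches level $\ell$ has gap at most $8\gamma_\ell$. A round ending in step 2(a) therefore costs at most $8\xi(a_t)$. The rounds reaching step 3 cost at most $4\gamma_LT\le2$ together, and a survey round costs at most $2m$. By Lemma 3 and Cauchy–Schwarz, the regret is

$$\lesssim\log^2(KT)\Big[\frac{md}{\tau\theta}+\sqrt{\beta T\min\{U,\ \theta mT+bd\}}+\min\{mT,bd\}\Big].\tag{6}$$

In the plain version the first term is absent, and the bracket is $\sqrt{\rho TU}+U$. This proves both claims when $b>K-m$, since then $b\ge K/2$. It also gives the option $U$ in the second claim.

Now let $b\le K-m$ and use an optimal survey, so that $\kappa=\kappa_b\ge1$.

For dependent payoffs and $T<\kappa d$, the trivial bound $2mT$ suffices. For $T\ge\kappa d$, substitute $\tau=1/\kappa$ and $\theta=(\kappa d/T)^{2/3}$ in (6), and use $\min\{mT,bd\}\le\sqrt{mbdT}$.

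For independent payoffs and $T<d$, the minimum in the claim equals $U$. For $T\ge d$ we have $U\ge md$, so $\tau=(md^2/(\kappa TU))^{1/3}\le1$. Substitute this value and $\theta=1$ in (6). □

### 5.2 Hard instances

From now on, $H$ has rival hubs $v_0,v_1$. A *block system* consists of $n\ge1$ disjoint subsets of $\mathcal V\setminus Z$, called blocks, of a common size $1\le\sigma\le m/8$. Each block is divided into $r$ cells of equal size. The *load* $\Delta$ is the largest number of cells met by one neighborhood.

**LEMMA 4.** *(i) For a block system with $r=1$,*

$$\mathcal R^{\rm dep}\gtrsim\min\Big\{\sigma T,\ \sigma\sqrt{ndT},\ (\sigma^2mnd/\Delta)^{1/3}T^{2/3}\Big\}.$$

*If $\sigma=1$, the same bound holds for $\mathcal R^{\rm ind}$.*

*(ii) For any block system, even with deterministic payoffs,*

$$\mathcal R^{\rm ind}\gtrsim\min\Big\{\frac{\sigma\min\{T,nd\}}{\sqrt r},\ \frac{mndr}{\Delta}\Big\}.$$

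PROOF. We draw a random instance before play and bound the average regret of any forecaster.

*Construction.* Identify each user with a home vertex. Choose $\lceil m/2\rceil$ *anchors* in each of $N(v_0)\setminus N(v_1)$ and $N(v_1)\setminus N(v_0)$. They have $w_a=(1,\dots,1)$ and no noise. Choose $\sigma$ further vertices of $N(v_1)\setminus N(v_0)$ as *slots*. Users who are neither anchors nor in a block always have payoff zero.

An *item* is a pair $(i,j)$ of a block and a coordinate. Draw a uniformly random sequence of $k\le\lceil nd/2\rceil$ distinct items, independently of the parameters, and test them in turn. During the test of $(i,j)$ the context is $e_j$, and the users of block $i$ exchange places with the users in the slots. All others stay at home. After the last test, contexts and payoffs are zero. Block payoffs, specified below, lie in $[-1/8,1/8]$.

Let $X$ be the total mean payoff of the block under test. The neighborhoods $N(v_0)$ and $N(v_1)$ have values $\lceil m/2\rceil$ and $\lceil m/2\rceil+X$. Call the selection of any other neighborhood a *probe*. A probe has value at most $m/4+m/8$, which is at least $m/8$ below that of $v_0$.

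Thus, if $Q$ is the expected number of probes during the tests, the regret is at least $mQ/8$. Moreover, given the forecaster's information $\mathcal F$ in a test round, the expected cost of that round is at least

$$\min\big\{\mathbb E[X_+\mid\mathcal F],\ \mathbb E[(-X)_+\mid\mathcal F]\big\}.\tag{7}$$

An *observation* of item $(i,j)$ is a sighting of one cell of block $i$ under context $e_j$. Untested items can be observed only by probes, and a probe makes at most $\Delta$ such observations. Given the past, each new item is uniform among at least $nd/2$ untested items. For each test, therefore,

$$\mathbb E[\text{observations of the item before its test}]\le\frac{2\Delta Q}{nd}.\tag{8}$$

*Part (i).* Let each test last $p$ rounds, where $kp\le T$, and put $\epsilon=(8p)^{-1/2}$. Give each item an independent uniform sign $\zeta_{ij}$. Under context $e_j$, all users of block $i$ have the same payoff $\chi/8$, where $\chi$ is a fresh sign with mean $\epsilon\zeta_{ij}$. These signs are independent across blocks and rounds. In particular, the payoffs are independent when $\sigma=1$.

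The posterior of the $\zeta_{ij}$ is a product. An observation $\chi$ changes an item's posterior mean $M$ to $(M+\epsilon\chi)/(1+\epsilon M\chi)$. This martingale increment has conditional variance

$$\frac{\epsilon^2(1-M^2)^2}{1-\epsilon^2M^2}\le\epsilon^2.$$

Conditioning on the order of the tests, we see that $\mathbb EM^2$ for the item under test is at most $\epsilon^2$ times its expected number of observations.

Suppose $Q\le ndp/(2\Delta)$. By (8), that expected number is at most $2p$ throughout the test, so $\mathbb E|M|\le1/2$. Expression (7) equals $\sigma\epsilon(1-|M|)/16$, so each test round costs at least $\sigma\epsilon/32$. If $Q$ is larger, we use the bound $mQ/8$. In either case the regret is

$$\gtrsim\min\{k\sigma\sqrt p,\ mndp/\Delta\}.\tag{9}$$

Choose

$$p=\Big\lceil\max\Big\{1,\ \frac T{nd},\ \Big(\frac{\sigma T\Delta}{mnd}\Big)^{2/3}\Big\}\Big\rceil,\qquad k=\min\{\lfloor T/p\rfloor,\lceil nd/2\rceil\}.$$

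Since $\Delta\le n$, we have $p\le T$, and then $k\ge T/(2p)$. Both terms of (9) are at least $\sigma T/(2\sqrt p)$. This proves (i).

*Part (ii).* Let each test last one round, and take $k=\min\{T,\lceil nd/2\rceil\}$. For each cell and each coordinate $j$, draw one independent uniform sign. Under context $e_j$, the users of the cell always have payoff equal to that sign divided by 8.

At a test, let $r'$ be the number of the item's signs already seen, $M$ their sum, and $Y$ the sum of the others. Then $X=\sigma(M+Y)/(8r)$. Unseen signs remain independent and uniform, so $\mathbb EM^2=\mathbb Er'$. Hölder's inequality with the second and fourth moments gives

$$\mathbb E[\,|Y|\mid\mathcal F]\ge\sqrt{(r-r')/3}\ge(r-r')/\sqrt{3r}.$$

Suppose $Q\le ndr/(200\Delta)$. Then $\mathbb Er'\le r/100$ by (8). Since $Y$ is conditionally symmetric, the expectation of (7) is at least

$$\frac\sigma{8r}\Big(\frac{\mathbb E|Y|}2-\mathbb E|M|\Big)\ge\frac\sigma{8\sqrt r}\Big(\frac{0.99}{2\sqrt3}-0.1\Big)\ge\frac\sigma{48\sqrt r}.$$

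Summing over the tests gives the first term in (ii). If $Q$ is larger, the bound $mQ/8$ gives the second. □

### 5.3 Lower bounds

We next show that a large survey number forces a block system of small load.

**LEMMA 5.** *For every integer $3m\le b<K$, there is a block system with $r=1$, $\sigma=\lfloor m/8\rfloor$, $n\ge b/m$ and*

$$\frac n\Delta\gtrsim\min\Big\{\kappa_b,\ \frac b{m\log K}\Big\}.$$

PROOF. Start with $B=Z$ and add disjoint *pieces* to it while $|B|\le b$. Let $l_u$ be the number of pieces met by $N(u)$ so far, and put $P=\sum_u2^{l_u}$.

The vector $z_u=\kappa_b2^{l_u}/(2P)$ has total weight $\kappa_b/2<\kappa_b$, so it is not a survey for $B$. Take a set $S$ violating (2) as the next piece. Adding it multiplies $P$ by

$$1+\frac2{\kappa_b}\sum_{u\in N(S)}z_u\le\exp\Big(\frac{2|S|}{m\kappa_b}\Big).$$

At the end, the pieces contain between $b-2m$ and $2b$ vertices. Since $P$ started at $K$, every $u$ satisfies

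$$l_u\le\log_2K+\frac{6b}{m\kappa_b}.$$

List these vertices piece by piece and cut the list into blocks of size $\sigma$, discarding the remainder. There are at least $8b/m-17\ge b/m$ blocks. As $\sigma\ge m/16$, each piece meets at most 17 blocks. Hence $\Delta\le17\max_ul_u$. □

**THEOREM 2.** *If $H$ has rival hubs, then for all $d,T\ge1$, $\mathcal R^{\rm dep}$ is at least a constant times $(\log K)^{-1/3}$ times expression (1).*

PROOF. Put $F(b)=\sqrt{mbdT}$ and $G(b)=m(\kappa_bd)^{1/3}T^{2/3}$. Observe that

$$m(bd/m)^{1/3}T^{2/3}=(mT)^{1/3}F(b)^{2/3}\ge\min\{mT,F(b)\}.$$

Lemmas 4(i) and 5 therefore give, for $3m\le b<K$,

$$\mathcal R^{\rm dep}\gtrsim(\log K)^{-1/3}\min\{mT,F(b),G(b)\}.\tag{10}$$

Let $b^*$ be the least integer $b\ge3m$ with $F(b)\ge G(b)$. It exists because $G(K)=0$. Expression (1) is at most $\min\{mT,2F(b^*)\}$.

If $b^*>3m$, apply (10) to $b=b^*-1$, for which $G(b)>F(b)\ge F(b^*)/2$. If $b^*=3m$, apply Lemma 4(i) to a single block of size $\lfloor m/8\rfloor$. This gives $\mathcal R^{\rm dep}\gtrsim m\min\{T,\sqrt{dT}\}$, as required. □

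Call $H$ a *$c$-fold blow-up* if its vertices can be divided into classes of size $c$ whose members have the same neighborhood. Equivalently, each vertex of a smaller graph is replaced by a $c$-clique and each edge by a complete bipartite graph. Every graph is a 1-fold blow-up.

**THEOREM 3.** *If $H$ has rival hubs and is a $c$-fold blow-up with $m\ge8c$, then for all $d,T\ge1$,*

$$\mathcal R^{\rm dep}\gtrsim\min\big\{mT,\ (cmD)^{1/3}T^{2/3},\ \sqrt{mDT}\big\},\tag{11}$$

$$\mathcal R^{\rm ind}\gtrsim\min\big\{U,\ (cDTU)^{1/3}\big\}+\sqrt{TU}.\tag{12}$$

PROOF. Every neighborhood is a union of classes, and so is $Z$. Suppose $\sigma\le m/8$ is a multiple of $cr$. We can then form $n\ge K/(4\sigma)$ blocks whose cells are unions of classes, so that $\Delta\le m/c$. Lemma 4(i) with $\sigma=c\lfloor m/(8c)\rfloor$ gives (11).

For (12), put

$$\sigma_0=\max\Big\{c,\frac U{8T}\Big\},\qquad r_0=\max\Big\{1,\Big(\frac{U\sigma_0}{cD}\Big)^{2/3}\Big\}.$$

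Then $\sigma_0\le m/8$ and $r_0\le\sigma_0/c$. Take $r=\lfloor r_0\rfloor$, and let $\sigma$ be the largest multiple of $cr$ not exceeding $\sigma_0$. Thus $r\ge r_0/2$ and $\sigma\ge\sigma_0/2$. It follows that

$$\sigma\min\{T,nd\}\ge\frac U{16},\qquad\frac{mndr}\Delta\ge\frac{cDr_0}{8\sigma_0}\ge\frac U{8\sqrt{r_0}}.$$

Lemma 4(ii) gives $\mathcal R^{\rm ind}\gtrsim U/\sqrt{r_0}$. If $r_0=1$, this is $U$. If $r_0>1$, then $\sigma_0=U/(8T)$ and it equals $2(cDTU)^{1/3}$.

For $T\le D$, the term $\sqrt{TU}$ is at most the bound just proved. For $T>D$, apply Lemma 4(i) to the singletons outside $Z$. Here $n\ge K/2$ and $\Delta\le m$, so $\mathcal R^{\rm ind}\gtrsim\sqrt{DT}$. □

The length of the cold start is nearly the same under all of these noise assumptions. Define

$$T^*=d\min_b\,(\kappa_b+b/m).$$

The bounds after Definition 1 give $D/m^2\le T^*\le D/m$.

**THEOREM 4.** *Let $H$ have rival hubs. For $T\le T^*/\log K$, the minimax regret is $\Omega(mT)$, even with deterministic payoffs. For $T\ge T^*$,*

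$$\mathcal R^{\rm dep}\lesssim mT\,(T^*/T)^{1/3}\log^2(KT).$$

PROOF. The upper bound is Theorem 1 with the minimizing $b$.

For the lower bound, let $b^*$ be the least integer $b\ge3m$ with $b/m\ge\kappa_b$. Then $T^*\le2db^*/m$. If $b^*>3m$, use the block system of Lemma 5 for $b^*-1$. Otherwise use one block of size $\lfloor m/8\rfloor$. In both cases $nd\ge nd/\Delta\gtrsim T^*/\log K$. Apply Lemma 4(ii) with $r=1$. □

## 6. PRACTICAL ISSUES

### 6.1 Dynamic network

The analysis of NetSurvey does not use the isomorphism between successive networks. Bound (6) holds whenever each $G_t$ has neighborhoods of size at most $m$ and comes with a survey of total weight $\kappa$ for some set of at most $b$ users.

Given these surveys, the algorithm uses only matrix operations and maximum flows, so it runs in polynomial time. We do not claim that optimal surveys can be found efficiently. For the girth-five examples of Section 7, uniformly random selections suffice.

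### 6.2 Static network

Lemma 4 moves a few users between tests. For girth five and dependent payoffs, this movement is unnecessary. We use two elementary properties of a regular graph of girth at least five: the neighborhoods of distinct vertices share at most two vertices, and $K\ge(m-1)^2+1\ge m^2/2$.

**THEOREM 5.** *Let $H$ be regular with girth at least five, and let $m\ge C\log K$ for a sufficiently large absolute constant $C$. Then (11) holds with $c=1$ even if the network never changes.*

PROOF. Mark each vertex independently with probability $1/(40m)$. Let $Y_u$ be the sum of $|N(u)\cap N(v)|$ over the marked vertices $v\ne u$. Its terms are independent and lie in $[0,2]$, and its mean is at most $m/40$. Chernoff's bound gives $\Pr(Y_u>m/4)\le2^{-m/8}$. A second Chernoff bound controls the number $n$ of marked vertices. For large $C$, some marking therefore has $Y_u\le m/4$ for all $u$ and $n\ge\max\{8,K/(80m)\}$.

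Each marked neighborhood has at least $3m/4$ vertices that lie in no other marked neighborhood. Place $\lceil m/2\rceil$ anchors and a block of size $\sigma=\lfloor m/8\rfloor$ there. All other users have payoff zero. A marked arm sees only its own block. An unmarked arm has gap at least $m/4$ and sees at most $m$ blocks.

Use $d'=\min\{d,T\}$ phases of $T'=\lfloor T/d'\rfloor$ rounds, with context $e_j$ in phase $j$ and context zero afterwards. In each round of a phase, the users of a block share a fresh sign divided by 8. Put

$$\epsilon=\min\Big\{\tfrac12,\ \sqrt{n/(64T')},\ \big(n/(mT')\big)^{1/3}\Big\}.$$

Independently for each phase, all signs have mean zero with probability $1/2$. Otherwise the sign of one uniformly chosen block has mean $\epsilon$, and the others have mean zero.

Fix a phase. Let $P_0$ be the law of the history through that phase in the first case, and let $P_i$ be its law when block $i$ is chosen. Let $Q$ be the expected number of unmarked selections in the phase under $P_0$.

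If $Q\ge n/(64m\epsilon^2)$, the phase costs $\gtrsim n/\epsilon^2\ge mT'\epsilon$.

Otherwise, note that each observation of block $i$ contributes $-\frac12\log(1-\epsilon^2)\le\epsilon^2$ to $\mathrm{KL}(P_0\|P_i)$. By the chain rule,

$$\frac1n\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{\epsilon^2(T'+mQ)}n\le\frac1{32}.$$

By Pinsker's inequality, the best arm is selected in at most a fraction $1/n+1/8\le1/4$ of the rounds, on average over $i$. Every other selection costs at least $\sigma\epsilon/8$. The phase again costs $\gtrsim mT'\epsilon$.

The total is $\gtrsim mT\epsilon$. For $T\ge d$, this gives (11). For $T<d$, we have $T'=1$ and $n\ge m/160$, so the total is $\gtrsim mT$. □

### 6.3 User-specific contexts

The model of [11] also allows a separate context $x_{a,t}$ for each user. If $x_{a,t}=M_ax_t$ for fixed matrices $M_a$, we can absorb $M_a$ into $w_a$, and Theorem 1 applies as long as $\|M_a^\top w_a\|\le\sqrt d$. Some relation between the contexts is necessary.

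**THEOREM 6.** *Let $H$ have rival hubs, and let each user's context be either $x_t$ or zero, as fixed in advance by the environment. Then the minimax regret is $\Omega(\sqrt{mTU})$ for dependent payoffs and $\Omega(U+\sqrt{TU})$ for independent payoffs.*

PROOF. In the construction of Lemma 4, give context and payoff zero to every block that is not under test. Untested items are then never observed, so the left side of (8) vanishes. Both parts of the lemma hold with the terms containing $\Delta$ deleted. Take $\sigma=\lfloor m/8\rfloor$, $r=1$ and $n\ge K/m$. The term $\sqrt{TU}$ comes from (12). □

## 7. ILLUSTRATIVE EXAMPLES

### 7.1 Networks without short cycles

**COROLLARY 1.** *Let $H$ be the $c$-fold blow-up of a regular graph of degree at least 15 and girth at least five, for any $c\ge1$. Then (11) and (12) hold and are tight up to a factor $O(\log^2(KT))$, for all $d$ and $T$.*

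PROOF. Distinct neighborhoods share at most $2c\le m/8$ vertices. Thus $H$ has rival hubs and Theorem 3 applies. For $|S|\le m$,

$$\sum_u|N(u)\cap S|=m|S|,\qquad\sum_u|N(u)\cap S|^2=\sum_{a,a'\in S}|N(a)\cap N(a')|\le3cm|S|.$$

By Cauchy–Schwarz, $|N(S)|\ge m|S|/(3c)$. The constant vector $z_u=3c/m^2$ is therefore a survey for the empty set, and $\kappa_0\le3cK/m^2$. Apply Theorem 1 with $b=0$ and with $b=K$, together with the bound $2mT$. □

The case $c=1$ gives the girth-five columns of Table 1. By Theorem 3, no graph with rival hubs and the same $K$ and $m$ has smaller rates.

### 7.2 Disjoint cliques

Let $H$ consist of $K/m$ disjoint $m$-cliques. Take one block of size $\lfloor m/8\rfloor$ in each clique outside $Z$, so that $r=\Delta=1$ and $n\ge K/(2m)$. Lemma 4 and (12) give

$$\mathcal R^{\rm dep}\gtrsim\sqrt{mTU},\qquad\mathcal R^{\rm ind}\gtrsim U+\sqrt{TU}.$$

The plain version of NetSurvey matches both up to logarithmic factors. This gives the remaining columns of Table 1.

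Up to logarithmic factors, two regular networks of the same size and degree can thus differ by a factor $m$ in the length of the cold start. At $T=D/m$, they differ by a factor $m^{1/3}$ in regret.

## 8. CONCLUSION AND FUTURE WORK

We have determined how much network structure can help when users share a context and the environment is oblivious. On graphs with rival hubs, the survey numbers give the length of the cold start and, for dependent payoffs, the minimax regret at every horizon, up to logarithmic factors. For independent payoffs, regular graphs of girth five attain the best rates possible in this class, including a phase of order $T^{1/3}$.

Three questions remain. We have no characterization for independent payoffs on general graphs. Without rival hubs, nearly optimal arms may provide cheap samples, so (1) may overestimate the regret. Finally, our lower bound for the $T^{1/3}$ phase uses a changing network, and a static expander may allow smaller regret in that range.
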